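# A short convergence proof for a shrinking projection method in smooth 2-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We give a short proof of the theorem of Plubtieng and Thammathiwat on strong convergence to a common solution, assumed to exist, of three problems. These are a fixed point problem for relatively nonexpansive mappings with the NST\*-condition, a monotone equilibrium problem under the usual conditions, and a variational inequality for an inverse-strongly monotone operator satisfying the norm condition of Iiduka and Takahashi. One estimate, obtained from the three-point identity, both keeps the solutions inside the shrinking sets and shows that the limit is a solution. The proof works in every smooth 2-uniformly convex Banach space and allows a step size bound four times the original one.

KEYWORDS: Shrinking projection method; Three-point identity; Relatively nonexpansive mapping; Equilibrium problem; Variational inequality.

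## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$ with dual $E^*$. For an operator $A:C\to E^*$, the variational inequality problem asks for a point of
$$VI(A,C)=\{u\in C:\langle v-u,Au\rangle\ge0\text{ for all }v\in C\}.$$
Given $\alpha>0$, one calls $A$ *$\alpha$-inverse-strongly monotone* when $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$. Such an operator is $1/\alpha$-Lipschitz. In 2008, Iiduka and Takahashi [8] studied a projected gradient method for these operators under the condition
$$\|Ay\|\le\|Ay-Au\|\quad\text{for all }y\in C,\ u\in VI(A,C).\tag{1}$$

For a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem (see Blum and Oettli [5]) asks for a point of
$$EP(f)=\{u\in C:f(u,v)\ge0\text{ for all }v\in C\}.$$

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [20]. Takahashi and Zembayashi [21] applied it to an equilibrium problem and a relatively nonexpansive mapping, and Cholamjiak [7] added a variational inequality. In 2010, Plubtieng and Thammathiwat [16, Theorem 3.1] treated both problems together with a sequence of mappings satisfying the NST\*-condition of Nakajo, Shimoji and Takahashi [13]. Their proof has seven steps and draws on twelve quoted lemmas. Its tools include Xu's inequality [23] in $E^*$, Alber's functional $V$, the theory of equilibrium resolvents, uniform continuity of the duality mapping and its inverse on bounded sets, and Rockafellar's maximality theorem for $A+N_C$.

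Several authors have streamlined arguments of this kind. For fixed point problems, Kimura and Takahashi [10] first obtain convergence of the projections from Mosco convergence and then identify the limit, which permits weaker assumptions on the space and the coefficients. Aoyama, Kohsaka and Takahashi [3] introduced strongly relatively nonexpansive sequences, and Boonchari and Saejung [6] gave general schemes for countable families. A step that averages in $E^*$ is usually handled by uniform convexity on the dual side, and the resulting estimate is then carried back to $E$. See [2, proof of Theorem 5.5] and, recently, Uba [22, Lemmas 4.4 and 4.5].

In this paper we handle the averaging step by an exact identity whose remainder already measures distances in $E$. All four operations of the algorithm then become applications of the three-point identity, and the three inner operations combine into a single estimate, (12) below. We need none of the tools listed above, no Mosco convergence, and no general convergence theorem. Apart from textbook facts on Banach spaces, the only result quoted in the proof is the minimax theorem for matrices, which shows that the equilibrium step can be carried out.

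The individual ingredients are known, and the contribution is their combination. The averaging identity is the bias–variance identity for Bregman distances; see Pfau [15]. The quadratic bound of Lemma 2.1 is standard (compare [23]), and Nakajo [12] used such a bound for the gradient projection step. The Cauchy argument is the usual one, found also in [16]. The principle that a vanishing decrease of the Lyapunov function forces a vanishing displacement is that of [3].

Section 2 fixes notation and proves three short lemmas. Section 3 contains the theorem and its proof. Section 4 derives the three applications considered in [16].

## 2. Preliminaries

Throughout, $E\ne\{0\}$ is smooth and 2-uniformly convex, with 2-uniform convexity constant $1/c$. Thus $c\in(0,1]$ and
$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2c^2\|y\|^2\quad\text{for all }x,y\in E;\tag{2}$$
see [4, 8].

We use the following textbook facts [19]. The space $E$ is reflexive and strictly convex. The normalized duality mapping $J:E\to E^*$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is bijective and norm-to-weak\* continuous, and $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Consequently $\langle x,Jy\rangle$ is jointly norm continuous in $(x,y)$, and so is the nonnegative function
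$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
Expanding both sides verifies the *three-point identity*
$$\phi(p,x)=\phi(p,y)+\phi(y,x)+2\langle p-y,Jy-Jx\rangle.\tag{3}$$

The *generalized projection* $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$ [1, 9]. It exists when $K$ is nonempty, closed and convex, because $\phi(\cdot,x)$ is continuous, strictly convex and coercive. Differentiating along segments of $K$ at the minimizer gives
$$\langle v-\Pi_Kx,\,J\Pi_Kx-Jx\rangle\ge0\quad\text{for all }v\in K.\tag{4}$$

A mapping $T:C\to C$ with fixed point set $F(T)$ is *relatively nonexpansive* if:

- (R1) $F(T)\ne\emptyset$;
- (R2) $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$;
- (R3) $x_n\rightharpoonup p$ and $x_n-Tx_n\to0$ imply $p\in F(T)$.

A sequence $\{T_n\}$ satisfies the *NST\*-condition* if $\bigcap_nF(T_n)$ contains all weak cluster points of every bounded sequence $\{z_n\}\subset C$ with $z_n-T_nz_n\to0$ and $z_{n+1}-z_n\to0$.

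**Lemma 2.1.** *For all $x,y\in E$, we have $\phi(x,y)\ge c^2\|x-y\|^2$.*

*Proof.* Let $\kappa=\inf_{x\ne y}\phi(x,y)/\|x-y\|^2\in[0,\infty)$. With $m=(x+y)/2$, inequality (2) gives
$$\phi(x,y)=2\phi(m,y)+\big(\|x\|^2+\|y\|^2-2\|m\|^2\big)\ge\tfrac12(\kappa+c^2)\|x-y\|^2.$$
Hence $\kappa\ge\frac12(\kappa+c^2)$, that is, $\kappa\ge c^2$. □

The bifunction $f$ is always assumed to satisfy, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The next two lemmas are classical [5], and we prove them to keep the argument self-contained. The first is Minty's device [11]. The second uses a minimax argument familiar from monotone operator theory [18].

**Lemma 2.2.** *Let $h:E\to\mathbb R$ be Gâteaux differentiable. If $u\in C$ satisfies $f(v,u)\le h(v)-h(u)$ for all $v\in C$, then $f(u,v)+\langle v-u,h'(u)\rangle\ge0$ for all $v\in C$.*

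*Proof.* For $v_t=u+t(v-u)$ with $0<t<1$, (A1) and (A4) give
$$0\le tf(v_t,v)+(1-t)f(v_t,u)\le tf(v_t,v)+(1-t)\big(h(v_t)-h(u)\big).$$
Divide by $t$, let $t\downarrow0$, and use (A3). □

**Lemma 2.3.** *Suppose $EP(f)\ne\emptyset$. For $y\in E$ and $r>0$, there is $u\in C$ with $f(u,v)+\frac1r\langle v-u,Ju-Jy\rangle\ge0$ for all $v\in C$.*

*Proof.* Put $h=\phi(\cdot,y)/(2r)$ and $g(v,u)=f(v,u)+h(u)-h(v)$. Since $h'(u)=(Ju-Jy)/r$, by Lemma 2.2 it suffices to find a common point of the sets
$$K_v=\{u\in C:g(v,u)\le0\},\qquad v\in C.$$
These sets are closed and convex, hence weakly closed. For $p\in EP(f)$ we have $h\le h(p)$ on $K_p$, so $K_p$ is bounded and therefore weakly compact. It remains to check the finite intersection property.

Given $v_1,\dots,v_k\in C$, let $G$ be the matrix $(g(v_i,v_j))$. By (A2), $\sigma^{\mathsf T}G\sigma\le0$ for every probability vector $\sigma$. Von Neumann's minimax theorem [14], with $\sigma,\tau$ ranging over probability vectors, gives
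$$\min_\tau\max_\sigma\sigma^{\mathsf T}G\tau=\max_\sigma\min_\tau\sigma^{\mathsf T}G\tau\le0.$$
So for some $\tau$ all entries of $G\tau$ are nonpositive. By convexity of $g(v_i,\cdot)$, the point $\sum_j\tau_jv_j$ lies in every $K_{v_i}$. □

## 3. Main result

We now prove the convergence theorem. Its hypotheses are slightly weaker than those of [16], whose statement is recovered in Corollary 3.2.

**Theorem 3.1.** *Let $E$ be a smooth 2-uniformly convex Banach space with constant $1/c$, and let $C\subset E$ be nonempty, closed and convex. Let $f$ satisfy (A1)–(A4), let $A:C\to E^*$ be $\alpha$-inverse-strongly monotone and satisfy (1), and let $\{T_n\}$ be relatively nonexpansive self-mappings of $C$ with the NST\*-condition. Suppose that*
$$F:=\bigcap_{n=1}^\infty F(T_n)\cap EP(f)\cap VI(A,C)\ne\emptyset.$$
*Starting from $x_0\in E$, $C_1=C$ and $x_1=\Pi_Cx_0$, set*
$$\begin{cases}
z_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
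y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT_nz_n),\\
u_n\in C\ \text{ with }\ f(u_n,v)+\frac1{r_n}\langle v-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall v\in C,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases}\tag{5}$$
*where*

- (C1) $\alpha_n\in[0,1]$ *and* $\limsup_n\alpha_n<1$;
- (C2) $r_n\ge s$ *for some* $s>0$;
- (C3) $\lambda_n\in[a,b]$ *for some* $0<a\le b<2c^2\alpha$.

*Then the iteration is well defined, and $\{x_n\}$ and $\{u_n\}$ converge strongly to $\Pi_Fx_0$.*

*Proof.* ***Step 1.*** *The basic estimate.*

Suppose $x_n\in C$ has been constructed. Then $z_n$ and $y_n$ are defined, and $u_n$ exists by Lemma 2.3. Fix $p\in F$ and write
$$w_n=T_nz_n,\qquad d_n=\|z_n-x_n\|,\qquad e_n=\|Ax_n\|.$$
We apply (3) to each of the first three lines of (5).

Taking $y=u=p$ in (1) gives $Ap=0$, so $\langle x_n-p,Ax_n\rangle\ge\alpha e_n^2$. Hence, by (4),
$$\langle p-z_n,Jz_n-Jx_n\rangle\ge\lambda_n\langle z_n-p,Ax_n\rangle\ge\lambda_n(\alpha e_n^2-d_ne_n).\tag{6}$$
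Now (3), Lemma 2.1 and $\lambda_n\le b$ yield
$$\phi(p,x_n)-\phi(p,z_n)\ge\lambda_n\Big(\frac{c^2}{b}d_n^2-2d_ne_n+2\alpha e_n^2\Big).\tag{7}$$
The quadratic form in parentheses is positive definite because $b<2c^2\alpha$. Using $\lambda_n\ge a$ and (R2), we obtain a constant $\varepsilon>0$, depending only on $a,b,c,\alpha$, such that
$$\phi(p,w_n)\le\phi(p,z_n)\le\phi(p,x_n)-\varepsilon(d_n^2+e_n^2).\tag{8}$$

Next, write (3) with $y=y_n$, once for $x=x_n$ and once for $x=w_n$, and add with weights $\alpha_n$ and $1-\alpha_n$. The duality terms cancel by the definition of $y_n$, leaving
$$\alpha_n\phi(p,x_n)+(1-\alpha_n)\phi(p,w_n)=\phi(p,y_n)+\alpha_n\phi(y_n,x_n)+(1-\alpha_n)\phi(y_n,w_n).\tag{9}$$

Finally, (A2) and the definition of $u_n$ give
$$r_nf(v,u_n)\le\langle v-u_n,Ju_n-Jy_n\rangle\quad\text{for all }v\in C.\tag{10}$$
For $v=p$ the left side is nonnegative, so (3) gives
$$\phi(p,u_n)+\phi(u_n,y_n)\le\phi(p,y_n).\tag{11}$$

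Insert (8) and (11) into (9), and discard $\alpha_n\phi(y_n,x_n)\ge0$. The result is
$$\boxed{\ \phi(u_n,y_n)+(1-\alpha_n)\big[\phi(y_n,w_n)+\varepsilon(d_n^2+e_n^2)\big]\le\phi(p,x_n)-\phi(p,u_n).\ }\tag{12}$$

***Step 2.*** *The sequences $\{x_n\}$ and $\{u_n\}$ are defined and have a common limit $q$.*

The function $z\mapsto\phi(z,x_n)-\phi(z,u_n)$ is continuous and affine, and by (12) it is nonnegative on $F$. By induction, every $C_n$ is closed, convex and contains $F$, so the iteration is well defined. By (3) and (4),
$$\phi(v,x_n)+\phi(x_n,x_0)\le\phi(v,x_0)\quad\text{for all }v\in C_n.\tag{13}$$
Taking $v=p$ shows that $\{\phi(x_n,x_0)\}$ is bounded. Taking $v=x_m$ with $m\ge n$ gives
$$c^2\|x_m-x_n\|^2\le\phi(x_m,x_0)-\phi(x_n,x_0).$$
Thus $\{\phi(x_n,x_0)\}$ is nondecreasing and convergent, and $\{x_n\}$ is Cauchy. Its limit $q$ belongs to every $C_n$. Since $q\in C_{n+1}$,
$$c^2\|q-u_n\|^2\le\phi(q,u_n)\le\phi(q,x_n)\to0.$$

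***Step 3.*** *The limit is $\Pi_Fx_0$.*

Since $x_n\to q$ and $u_n\to q$, the right side of (12) tends to $0$. By (C1) and Lemma 2.1,
$$y_n\to q,\qquad T_nz_n=w_n\to q,\qquad z_n\to q,\qquad Ax_n\to0.$$
The NST\*-condition, applied to $\{z_n\}$, gives $q\in\bigcap_nF(T_n)$. Continuity of $A$ gives $Aq=0$, so $q\in VI(A,C)$. For $v\in C$, we deduce from (A4), (10), (C2) and the joint continuity of $\langle x,Jy\rangle$ that
$$f(v,q)\le\liminf_n f(v,u_n)\le\frac1s\lim_n|\langle v-u_n,Ju_n-Jy_n\rangle|=0.$$
So $q\in EP(f)$, by Lemma 2.2 with $h=0$. Hence $q\in F$.

Letting $n\to\infty$ in (13) gives $\phi(v,q)+\phi(q,x_0)\le\phi(v,x_0)$ for every $v\in F$. Therefore $q$ is the unique minimizer of $\phi(\cdot,x_0)$ on $F$, that is, $q=\Pi_Fx_0$. □

**Corollary 3.2** ([16, Theorem 3.1]). *Let $E$ be 2-uniformly convex and uniformly smooth, and let $C,f,A,\{T_n\},F$ be as in Theorem 3.1. Suppose that $\alpha_n\in[0,1]$ with $\liminf_n\alpha_n(1-\alpha_n)>0$, that $r_n\ge s>0$, and that $\lambda_n\in[a,b]$ with $0<a<b<c^2\alpha/2$. Then the sequences $\{x_n\}$ and $\{u_n\}$ in (5) converge strongly to $\Pi_Fx_0$.*

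*Proof.* The space is smooth, (C2) and (C3) hold, and (C1) follows from $1-\alpha_n\ge\alpha_n(1-\alpha_n)$. □

**Remark 3.3.** The proof in [16] uses $c$ only through the inequality $\langle x-y,Jx-Jy\rangle\ge\frac{c^2}2\|x-y\|^2$. Corollary 3.2 remains true for any $c>0$ with this property. Indeed, in that case
$$\phi(x,y)=2\int_0^1\langle x-y,J(y+t(x-y))-Jy\rangle\,dt\ge\frac{c^2}2\|x-y\|^2,$$
and with this bound in place of Lemma 2.1 our proof covers $b<c^2\alpha$.

With $c$ as in (2), condition (C3) cannot be relaxed to $b\le2c^2\alpha$. Take $E=C=\mathbb R$, $c=\alpha=1$, $A=I$, $f=0$, $T_n=-I$ and $\lambda_n=2$. Then $F=\{0\}$, while $u_n=x_n=x_0$ for all $n$.

**Remark 3.4.** The proof did not need to know that $F$ is closed and convex, but this is easily seen. The set $F$ consists of the points $p\in C$ satisfying the closed convex constraints
$$\phi(p,T_nx)\le\phi(p,x),\qquad f(x,p)\le0,\qquad\langle x-p,Ax\rangle\ge\alpha\|Ax\|^2\qquad(x\in C,\ n\ge1).$$
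They are necessary by (R2), (A2) and $Ap=0$. For sufficiency, put $x=p$ in the first and third, and apply Lemma 2.2 to the second.

**Remark 3.5.** The proof applies unchanged to mappings $T_n:C\to E$ that satisfy only (R2) and
$$z_n\in C,\quad z_n\to q,\quad T_nz_n\to q\quad\Longrightarrow\quad q\in\bigcap_nF(T_n).\tag{14}$$

## 4. Applications

In this section $E$, $C$, $f$, $A$ and the parameters are as in Theorem 3.1.

### 4.1. Complementarity problems

When $C$ is a cone, let $CP(A,C)$ be the set of $u\in C$ such that $\langle u,Au\rangle=0$ and $\langle v,Au\rangle\ge0$ for all $v\in C$.

**Theorem 4.1.** *If $C$ is a closed convex cone, Theorem 3.1 holds with $CP(A,C)$ in place of $VI(A,C)$.*

*Proof.* Testing the variational inequality at $v=0$ and $v=2u$ gives $\langle u,Au\rangle=0$, so $VI(A,C)\subset CP(A,C)$. The reverse inclusion is immediate. □

### 4.2. Zeros of maximal monotone operators

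For a maximal monotone operator $B\subset E\times E^*$ and $t>0$, the resolvent $J_t=(J+tB)^{-1}J$ is single-valued and defined on all of $E$ [17]. Its fixed point set is $B^{-1}0$.

**Theorem 4.2.** *Let $\inf_nt_n>0$ and $F=B^{-1}0\cap EP(f)\cap VI(A,C)\ne\emptyset$. With $T_n=J_{t_n}$, the sequences $\{x_n\}$ and $\{u_n\}$ in (5) converge strongly to $\Pi_Fx_0$.*

*Proof.* If $w=J_tz$, then $(Jz-Jw)/t\in Bw$. For $p\in B^{-1}0$, monotonicity gives $\langle p-w,Jw-Jz\rangle\ge0$, and (R2) follows from (3).

Suppose that $z_n\to q$ and $w_n=J_{t_n}z_n\to q$. For $(v,v^*)\in B$,
$$\langle v-w_n,v^*\rangle\ge t_n^{-1}\langle v-w_n,Jz_n-Jw_n\rangle\to0.$$
Thus $\langle v-q,v^*\rangle\ge0$, and maximality gives $0\in Bq$. So (14) holds and Remark 3.5 applies. □

### 4.3. Convex feasibility problems

**Theorem 4.3.** *Let $\{\Omega_i\}_{i\in I}$ be a countable family of closed convex subsets of $C$ with $F=\bigcap_i\Omega_i\cap EP(f)\cap VI(A,C)\ne\emptyset$. Suppose each index in $I$ occurs infinitely often in the sequence $\{i(n)\}\subset I$. With $T_n=\Pi_{\Omega_{i(n)}}$, the sequences $\{x_n\}$ and $\{u_n\}$ in (5) converge strongly to $\Pi_Fx_0$.*

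*Proof.* We have $F(T_n)=\Omega_{i(n)}$, and (R2) follows from (3) and (4). If $T_nz_n\to q$, each closed set $\Omega_i$ contains a subsequence of $\{T_nz_n\}$ and hence contains $q$. So (14) holds and Remark 3.5 applies. □
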